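# Capped Majorization for CRFs: Square-Root Iteration Bounds and a Separation from Deterministic Second-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic bounds on the partition function have been reported to outperform first- and second-order optimizers. This article introduces a *capped* bound for which such an advantage can be proved. Consider a conditional random field whose partition functions are computed by a sum-product recursion with $n$ additions, and whose score differences need to move by at most a known amount $B$. Capped majorization reaches additive error $\epsilon$ in $\tilde O(\sqrt{nB/\epsilon})$ batch iterations, whatever the dimension and sample size. For unconstrained problems with features of norm at most $r$ and regularizer $\lambda$, adding a final Newton phase gives $\tilde O((n\kappa)^{2/7})$ iterations, where $\kappa=r^2/\lambda$ and $\epsilon$ enters only through logarithms. Lower bounds are proved for deterministic methods on high-dimensional binary models with non-uniform priors. At constant accuracy, methods that see only values, gradients and Hessians need $\tilde\Omega(B)$ and $\tilde\Omega(\kappa^{1/3})$ queries. Methods that see arbitrary score-weighted first and second moments need $\Omega(\sqrt B)$, so the square root is optimal among them.

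## 1 Introduction

Training a conditional random field (CRF) amounts to minimizing a sum of log-partition functions. Majorization replaces this sum by a sequence of simpler upper bounds [2, 3]. Jebara and Choromanska [1] gave a quadratic bound for general log-linear models and found it faster in experiments than gradient, quasi-Newton and Newton methods. Their guarantee does not explain this finding. For a fixed number of labels it is $O(\kappa\log(1/\epsilon))$ iterations, whereas accelerated gradient descent needs $\tilde O(\kappa^{1/2})$ [4] and accelerated Newton methods need $\tilde O(\kappa^{1/3})$ from a bounded initial gap [5, 6]. This article asks whether a bound can supply useful information that gradients and Hessians cannot, and shows that it can.

The closest guarantees are the following. If scores move by at most $B$, acceleration with the fixed matrix of [2] solves binary logistic regression in $O(B/\sqrt\epsilon)$ iterations. Smoothing handles the absolute and hinge losses in $O(B/\epsilon)$ [7]. Theorems 1 and 2 reduce both counts to $\tilde O(\sqrt{B/\epsilon})$.

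Under the stronger assumption that the product of feature norm and distance to the optimum is at most $B$, ball-oracle acceleration minimizes logistic losses in $\tilde O(B^{2/3})$ linear solves [5, 6]. That exponent is optimal for ball oracles [5], and the same framework underlies recent parallel classifiers [8]. It is the source of the rate $\kappa^{1/3}$, which Theorem 3 lowers to $\kappa^{2/7}$ for fixed $n$. Interior-point and width-reduced least-squares methods [9, 10] are incomparable, because their counts grow polynomially with the dimension or the sample size.

An *iteration* here is one batch evaluation of a gradient, possibly with a curvature matrix, followed by one convex quadratic program. Without constraints, that program is a linear system. The notation $\tilde O,\tilde\Omega$ hides logarithms, none of which involve the dimension or sample size.

Section 2 develops the capped bound. Section 3 applies it to CRFs and graphical models, and Section 4 treats regularized likelihood. Section 5 gives lower bounds and Section 6 concludes. All proofs are in the Supplement.

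## 2 Capped Bound

Consider first a weighted sum of absolute values,

$$F(\theta)=\rho(\theta)+\sum_i\pi_i|x_i(\theta)|. \tag{1}$$

Here $\pi$ is a probability vector and each residual $x_i$ is affine with gradient $a_i$. The function $\rho$ is a convex quadratic (possibly linear) on a polyhedron (possibly the whole space) and is $+\infty$ elsewhere. Assume that $F$ is bounded below.

For $\delta>0$, smooth the absolute value with Fair's function [11],

$$\psi(x)=|x|-\delta\log(1+|x|/\delta),\qquad \psi'(x)=\frac{x}{\delta+|x|}.$$

At a contact point $\tilde x$, define the *quadratic bound* $q$ and the *capped bound* $c$ by

$$q(x;\tilde x)=\psi(\tilde x)+\frac{x^2-\tilde x^2}{2(\delta+|\tilde x|)},\qquad
c(x;\tilde x)=\begin{cases}q(x;\tilde x/2)&|x|\le|\tilde x|/2,\\ \psi(x)&\text{otherwise.}\end{cases}$$

The capped bound rounds off the corner of $\psi$ and leaves its tails exact. Its derivative is

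$$c'(x;\tilde x)=\frac{x}{\delta+\max\{|x|,|\tilde x|/2\}}.$$

Given a current point $\tilde\theta$ and a small weight $\omega$, put $\tilde x_i=x_i(\tilde\theta)$ and define

$$S(\theta)=\sum_i\pi_i\big[c(x_i(\theta);\tilde x_i)+\omega\, q(x_i(\theta);\tilde x_i)\big],\qquad Q=\rho+S,\qquad
\Sigma=\sum_i\frac{\pi_i\,a_ia_i^\top}{\delta+|\tilde x_i|}.$$

Then $Q$ majorizes the smoothed objective $G=\rho+(1+\omega)\sum_i\pi_i\psi(x_i)$ and touches it at $\tilde\theta$. Algorithm 1 minimizes each $Q$ by accelerated steps in the seminorm $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. Its outer iterates decrease $G$ monotonically.

---

**Algorithm 1** CappedMajorization

---

Input: a feasible point $\theta_0$ and numbers $B,\epsilon,\Delta$.

1. Set $\delta=\epsilon/(4\log(8B/\epsilon))$, $\omega=\delta/(2B)$ and $\tau=\sqrt{\omega/3}$. Set $K=\lceil6\log(\Delta/\delta)\rceil$ and $T=\lceil\tau^{-1}\log(30\Delta/(\delta\omega))\rceil$.
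2. For each $i$ with $|x_i(\theta_0)|>B$, let $b_i=x_i(\theta_0)-B\,\mathrm{sign}\,x_i(\theta_0)$. Replace $x_i$ by $x_i-b_i$ and add $\pi_i|b_i|$ to $\rho$.
3. For $k=0,\dots,K-1$:
   - Form $S,Q,\Sigma$ at $\tilde\theta=\theta_k$, and set $\theta=\zeta=\theta_k$.
   - Repeat $T$ times:
     - $w=(\theta+\tau\zeta)/(1+\tau)$
     - $\theta^+\in\arg\min_v\ \rho(v)+\nabla S(w)^\top v+\frac32\|v-w\|_\Sigma^2$
     - $\zeta\leftarrow\theta+(\theta^+-\theta)/\tau$, then $\theta\leftarrow\theta^+$
   - Let $\theta_{k+1}$ be whichever of $\theta,\theta_k$ has smaller $Q$.

Output: the point $\hat\theta$ among $\theta_0,\dots,\theta_K$ with smallest $F$.

---

**Theorem 1** *Let $0<\epsilon\le B$ and $\Delta\ge F(\theta_0)-\inf F+2B$. Let $\theta^*$ be any feasible point with $|x_i(\theta^*)-x_i(\theta_0)|\le B$ for all $i$. Then Algorithm 1 returns $\hat\theta$ with $F(\hat\theta)\le F(\theta^*)+\epsilon$. It uses*

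$$O\big(\sqrt{B/\epsilon}\,\log^{5/2}(\Delta/\epsilon)\big)$$

*iterations and forms only $O(\log(\Delta/\epsilon))$ matrices $\Sigma$.*

**Proof (Sketch)** Each $Q$ has condition number $O(1/\omega)$ relative to $\Sigma$, so it can be minimized in $\tilde O(\omega^{-1/2})$ steps. The capped part is tight enough to halve the gap. The quadratic part can obstruct this when a residual is small at present but large at $\theta^*$. That obstruction is measured by

$$R(\theta)=\sum_i\pi_i\frac{\delta\,|x_i(\theta^*)|}{\delta+|x_i(\theta)|}.$$

Since $1-|\psi'(x)|=\delta/(\delta+|x|)$, the optimality condition of $Q$ contains this same quantity with a favorable sign. Consequently $R$ and the gap contract together. ∎

The bound $q$ is built in the same way as the bound of Jaakkola and Jordan [3]. The coefficient $\tanh(s/2)/(2s)$ in [1] is within a factor of two of $1/(2+|s|)$, so it has the same slow decay as the weights in $\Sigma$. A logistic Hessian, in contrast, decays exponentially.

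Other piecewise-quadratic logistic bounds appear in [12]. Quadratic caps are combined with preconditioned acceleration for $\ell_p$ regression in [13], where the iteration count grows with the sample size. The role of $R$ resembles that of centrality in interior-point methods. The new step is the joint contraction, which requires only logarithmically many surrogates however many residuals there are.

## 3 Conditional Random Fields and Graphical Models

For samples $j=1,\dots,t$ with labels $y_j$ in finite sets, let $p_j(y|\theta)=h_j(y)\exp(\theta^\top f_j(y))/Z_j(\theta)$, where $\theta\in\mathbb R^d$. Discard configurations of weight zero and assume that no $y_j$ is among them. The objective is

$$L(\theta)=-\frac1t\sum_{j=1}^t\log p_j(y_j|\theta)+\frac\lambda2\|\theta\|^2, \tag{2}$$

with $\lambda\ge0$ and $\theta$ in a polyhedron $\Lambda$. In the notation of [1], $L=-J/t$.

Say that $Z$ has a *sum-product recursion with $n$ additions* if it is computed as

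$$z_g=\alpha_g+\alpha_g'\quad(g=1,\dots,n),\qquad Z=\alpha_0.$$

Each $\alpha$ is a factor $he^{\theta^\top f}$ with $h>0$, multiplied by zero or more previously computed $z$'s. Expanding $\alpha_0$ must give exactly the terms $h(y)e^{\theta^\top f(y)}$. Every addition must be used in some term, and at most once in any term.

Direct enumeration of a label set $\Omega$ has $n=|\Omega|-1$. For a junction tree, $n$ is at most the total number of clique configurations.

Let $B$ bound the change in every ratio $\log(\alpha_g/\alpha_g')$, for every sample, between $\theta_0$ and $\theta^*$. The Supplement shows that one may always take

$$B=\max_{j,y,y'}\ (\theta^*-\theta_0)^\top\big(f_j(y)-f_j(y')\big) \tag{3}$$

or any larger number.

To bring (2) into the form (1), write each log-sum of two exponentials as an average of maxima. Then treat the log-messages as free variables, as in linear programming formulations of dynamic programs, and penalize violations of the recursion. A penalty of weight one per addition suffices.

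**Theorem 2** *Suppose each $Z_j$ has a sum-product recursion with at most $n$ additions, where $n\ge1$. Let $\theta_0,\theta^*\in\Lambda$, let $B$ be as above, and let $\Gamma\ge L(\theta_0)-\inf_\Lambda L$. Given $B$, $\Gamma$ and $0<\epsilon\le nB$, Algorithm 1 applied to the penalized problem finds $\hat\theta\in\Lambda$ with $L(\hat\theta)\le L(\theta^*)+\epsilon$ in*

$$O\Big(\sqrt{\frac{nB}{\epsilon}}\ \log^{5/2}\frac{\Gamma+2nB}{\epsilon}\Big)$$

*iterations.*

The choice $\Gamma=L(\theta_0)$ is always valid. The theorem needs neither regularization nor the existence of a minimizer.

Without constraints, the message variables can be eliminated sample by sample. Each iteration then costs $O(tnd+d^2)+t\,\mathrm{poly}(n,1/\epsilon)$ operations. Each of the logarithmically many matrices costs $O(tnd^2+tn^2d+d^3)+t\,\mathrm{poly}(n,1/\epsilon)$. When $n=1$, no message variables are needed.

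As an example, take a linear chain with $m$ labels, $h\equiv1$ and $\theta_0=0$, whose clique log-potentials at $\theta^*$ lie in $[-b,b]$. Forward messages at one position differ by a factor of at most $e^{2b}$, so one may take $B=4b$. There are at most $m^2$ additions per position. Error $\epsilon\le b$ *per position* therefore takes $\tilde O(m\sqrt{b/\epsilon})$ iterations, independently of the length of the chain.

## 4 Regularized Likelihood for Large $\kappa$

Now suppose $\|f_j(y)\|\le r$, $\Lambda=\mathbb R^d$ and $\kappa=r^2/\lambda\ge1$. This is the unconstrained case of the convergence theorem in [1].

At optimality gap $\gamma$, strong convexity allows $B=\sqrt{8\kappa\gamma}$. Halving the gap costs $\tilde O(n^{1/2}(\kappa/\gamma)^{1/4})$ iterations by majorization and $\tilde O(1+(\kappa\gamma)^{1/3})$ by the accelerated Newton method of [5]. Majorization is therefore the cheaper method far from the optimum, and Newton's method is the cheaper one near it. Algorithm 2 switches where the two costs meet.

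---

**Algorithm 2** MajorizeThenNewton

---

1. Set $\theta=0$, $\gamma=2\kappa$ and $\gamma_*=(n^6/\kappa)^{1/7}$.
2. While $\gamma>\gamma_*$: update $\theta$ by Theorem 2 with $B=\sqrt{8\kappa\gamma}$, $\Gamma=\gamma$ and error $\gamma/2$, then halve $\gamma$.
3. Run Algorithm 4 of [5] from $\theta$ to error $\epsilon$.

---

**Theorem 3** *Under the assumptions of this section, suppose each $Z_j$ has a sum-product recursion with at most $n$ additions, and let $0<\epsilon\le1$. Algorithm 2 finds $\hat\theta$ with $L(\hat\theta)\le\min L+\epsilon$ in*

$$O\big((n\kappa)^{2/7}\log^4(2n\kappa/\epsilon)\big)$$

*iterations. Its second step alone, run with $\gamma_*=\epsilon$, achieves this in $\tilde O(n^{1/2}(\kappa/\epsilon)^{1/4})$ iterations.*

The first count is polynomially smaller than $\kappa^{1/3}$ whenever $n$ is polynomially smaller than $\kappa^{1/6}$. This includes logistic regression with any fixed number of classes.

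## 5 Lower Bounds

For two labels, (2) becomes

$$L(\theta)=\sum_j\pi_j\,\ell(a_j^\top\theta+b_j)+\frac\lambda2\|\theta\|^2,\qquad \ell(x)=\log(1+e^x). \tag{4}$$

The observed label has feature $0$, the other label has feature $a_j$, and $b_j$ is the log-ratio of their priors. Rational weights $\pi_j$ are obtained by repeating samples. Consider two ways of accessing the data.

A *second-order oracle* returns $L$, $\nabla L$ and $\nabla^2L$ at the query point. It suffices for gradient descent, conjugate gradients, LBFGS, Newton's method and their accelerated variants.

A *moment oracle* answers the $i$th query $\theta_i$ by grouping the samples according to the vector $(b_j,a_j^\top\theta_1,\dots,a_j^\top\theta_i)$. For each group it returns this vector together with $\sum\pi_j$, $\sum\pi_ja_j$ and $\sum\pi_ja_ja_j^\top$. It thus supplies all first and second moments whose weights depend on the priors and on present or past scores. It can simulate the second-order oracle and the bound of [1]. For binary models it runs Algorithm 1 with $O(1)$ queries per iteration.

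**Theorem 4** *Let $k\ge3$ and $d=2k$. Consider a deterministic algorithm that makes at most $k-2$ queries and outputs $\hat\theta$.*

*(a) With a moment oracle and any $\epsilon\ge1$, there is an instance of (4) with $\lambda=0$ and a point $\theta^*$ such that*

$$\max_j|a_j^\top\theta^*|\le128k^2\epsilon\quad\text{and}\quad L(\hat\theta)>L(\theta^*)+\epsilon.$$

*If $\ell$ is replaced by the absolute value, this holds for every $\epsilon>0$.*

*(b) With a second-order oracle, there is an instance of (4) with $\|a_j\|\le\sqrt2$ and a point $\theta^*$ such that*

$$\max_j|a_j^\top\theta^*|\le8k\log(32k)\quad\text{and}\quad L(\hat\theta)>L(\theta^*)+1.$$

*This holds both for $\lambda=0$ and for $\kappa=2/\lambda=32k^3\log^2(32k)$.*

Part (a) shows that Theorem 1 is optimal, up to logarithms, among deterministic moment-based methods. Table 1 collects the consequences for binary logistic models.

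| Problem | Lower bound, second-order oracle | Upper bound, this article |
|---|---|---|
| Scores move by $B$, error 1 | $\tilde\Omega(B)$ | $\tilde O(B^{1/2})$ |
| Regularized, error 1 | $\tilde\Omega(\kappa^{1/3})$ | $\tilde O(\kappa^{1/4})$ |
| Regularized, error $\epsilon\le1$ | $\tilde\Omega(\kappa^{1/3})$ | $\tilde O(\kappa^{2/7})$ |

Table 1: Worst-case iteration counts of deterministic methods when the dimension is unrestricted.

## 6 Discussion

Slowly decaying bound curvature, combined with a cap and momentum, gives a polynomial advantage over every deterministic method restricted to values, gradients and Hessians. This proves a form of the advantage observed in [1], though for a new algorithm.

The results count batch iterations in exact arithmetic, and no experiments are reported. They make no claim about total work relative to stochastic methods. The lower bounds do not cover randomized algorithms or algorithms that inspect individual feature vectors. Neither the exponent $2/7$ nor the dependence on $n$ is shown to be optimal.

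# Supplementary Material

## Supplement for Section 2

**Lemma 1** *Let $x,\tilde x,x^*\in\mathbb R$, $u=\delta+|\tilde x|$ and $\bar x=(\tilde x+x^*)/2$. Take $q$ and $c$ at the contact point $\tilde x$.*

*(a) Both $q$ and $c$ majorize $\psi$, with equality at $\tilde x$. The function $c$ is convex and $c'$ is $(2/u)$-Lipschitz.*

*(b)* $\displaystyle 2c'(x)(x-\bar x)\ \ge\ 2\psi(x)-\psi(\tilde x)-|x^*|+\frac{\delta|x^*|}{\delta+|x|}.$

*(c)* $\displaystyle 2q'(x)(x-\bar x)-\frac{(x-\bar x)^2}{u}\ \ge\ 2\psi(x)-\frac32\psi(\tilde x)-\frac{(x^*)^2}{2u}.$

*(d) For every $a>0$,* $\ 0\le\psi(x)\le|x|\le(1+a)\psi(x)+\delta\log(1+1/a).$

**Proof of Lemma 1** The function $\psi$ is even and convex, and $\psi(0)=0$.

(a) The map $p\mapsto\psi(\sqrt p)$ has decreasing derivative $1/(2(\delta+\sqrt p))$. It therefore lies below its tangents, which gives $q\ge\psi$ at every contact point and hence $c\ge\psi$. Equality at $\tilde x$ is immediate. The function $c'$ is continuous. Its derivative is $1/(\delta+|\tilde x|/2)$ inside the cap and $\delta/(\delta+|x|)^2$ outside. Both values lie in $[0,2/u]$.

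(b) Since $c$ is even and convex,

$$c'(x)(2x-\tilde x)\ge2c'(|x|)\big(|x|-|\tilde x|/2\big)\ge2c(x)-2c(\tilde x/2)\ge2\psi(x)-\psi(\tilde x).$$

The last step uses $c(\tilde x/2)=\psi(\tilde x/2)\le\psi(\tilde x)/2$. Moreover $|c'(x)|\le1-\delta/(\delta+|x|)$, so

$$-c'(x)x^*\ge-|x^*|+\frac{\delta|x^*|}{\delta+|x|}.$$

Add the two inequalities.

(c) As $q'(x)=x/u$, the left side equals

$$\frac{x^2-\bar x^2}{u}\ \ge\ \frac{x^2-\tilde x^2}{u}+\frac{\tilde x^2}{2u}-\frac{(x^*)^2}{2u}.$$

By (a), the first term is at least $2\psi(x)-2\psi(\tilde x)$. By convexity, $\tilde x^2/u=\tilde x\psi'(\tilde x)\ge\psi(\tilde x)$.

(d) The first two inequalities are clear. The function $|x|-(1+a)\psi(x)$ is largest at $|x|=\delta/a$. Its value there is $\delta[(1+a)\log(1+1/a)-1]\le\delta\log(1+1/a)$. ∎

Since $\omega\le1$, Lemma 1(a) gives, for all $v$ and $w$,

$$\frac\omega2\|v-w\|_\Sigma^2\ \le\ S(v)-S(w)-\nabla S(w)^\top(v-w)\ \le\ \frac32\|v-w\|_\Sigma^2. \tag{5}$$

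Up to an additive constant, the objective of each quadratic program in Algorithm 1 therefore majorizes $Q\ge G$. By Lemma 1(d), $G$ is bounded below. A convex quadratic that is bounded below on a polyhedron attains its minimum, so every step is well defined.

The next lemma is the standard analysis of accelerated proximal gradient descent [4, 14]. Its proof is included because $\Sigma$ may be singular.

**Lemma 2** *If $Q(\tilde\theta)-\inf Q\le\Delta$, the inner loop ends with $Q(\theta)-\inf Q\le5\Delta(1-\tau)^T\le\delta\omega/6$.*

**Proof of Lemma 2** All norms are $\|\cdot\|_\Sigma$. By (5) and the optimality of $\theta^+$, every feasible $v$ satisfies

$$Q(\theta^+)\le Q(v)+\frac{3-\omega}2\|v-w\|^2-\frac32\|v-\theta^+\|^2.$$

Fix $\bar\theta$ with $Q(\bar\theta)\le Q(\tilde\theta)$ and take $v=(1-\tau)\theta+\tau\bar\theta$. Write $\zeta^+$ for the updated $\zeta$. Then

$$v-\theta^+=\tau(\bar\theta-\zeta^+),\qquad v-w=\tau\Big(\bar\theta-\frac{\tau\theta+\zeta}{1+\tau}\Big).$$

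Using $3\tau^2=\omega$, convexity of the squared seminorm, and the left side of (5), we obtain

$$\frac{3-\omega}2\|v-w\|^2\le\frac\omega2(1-\tau)\big(\tau\|\bar\theta-\theta\|^2+\|\bar\theta-\zeta\|^2\big),$$

$$Q(v)\le(1-\tau)Q(\theta)+\tau Q(\bar\theta)-\frac\omega2\tau(1-\tau)\|\bar\theta-\theta\|^2.$$

Hence $\mathcal E=Q(\theta)-Q(\bar\theta)+\frac\omega2\|\bar\theta-\zeta\|^2$ satisfies $\mathcal E^+\le(1-\tau)\mathcal E$. Strong convexity at the midpoint of $\bar\theta$ and $\tilde\theta$ gives $\frac\omega8\|\bar\theta-\tilde\theta\|^2\le\Delta$. So $\mathcal E\le5\Delta$ initially. Let $Q(\bar\theta)$ tend to $\inf Q$ and use the definition of $T$. ∎

**Proof of Theorem 1**

*Preprocessing.* Step 2 replaces $|x_i|$ by $|x_i-b_i|+|b_i|$, which can only increase $F$. The values at $\theta_0$ and $\theta^*$ are unchanged, because at both points $x_i-b_i$ is zero or has the sign of $b_i$. It therefore suffices to treat the modified problem, in which

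$$|x_i(\theta_0)|\le B,\qquad|x_i(\theta^*)|\le2B.$$

Write $x_i^*=x_i(\theta^*)$, and let $\mathrm E$ denote the $\pi$-average over $i$.

*The inner loops are accurate.* Put $\beta=\log(8B/\epsilon)\ge2$. Then $4/\omega=4\beta e^\beta$, so

$$\delta\big(\tfrac32+\log(1+4/\omega)\big)\le\delta\big(\tfrac32+\beta+\log(5\beta)\big)\le4\beta\delta=\epsilon. \tag{6}$$

Lemma 1(d) and (6) give $\inf G\ge\inf F-\epsilon$. Also $G(\theta_0)\le F(\theta_0)+\omega B\le F(\theta_0)+\epsilon$. Majorization and the choice of $\theta_{k+1}$ give

$$G(\theta_{k+1})\le Q(\theta_{k+1})\le Q(\theta_k)=G(\theta_k).$$

Thus $Q(\theta_k)-\inf Q\le G(\theta_0)-\inf G\le\Delta$ in every round, and Lemma 2 applies.

*One round.* Let $\tilde\theta=\theta_k$, $\theta=\theta_{k+1}$ and $v=(\tilde\theta+\theta^*)/2$. Compare $Q$ at $\theta$ and at $\theta+\frac\omega3(v-\theta)$. Lemma 2, inequality (5) and convexity of $\rho$ give

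$$-\frac{\delta\omega}6\le\frac\omega3\big[\rho(v)-\rho(\theta)+\nabla S(\theta)^\top(v-\theta)\big]+\frac{\omega^2}6\|v-\theta\|_\Sigma^2.$$

Multiply by $6/\omega$ and use $2\rho(v)\le\rho(\tilde\theta)+\rho(\theta^*)$ to get

$$2\rho(\theta)-\rho(\tilde\theta)-\rho(\theta^*)+2\nabla S(\theta)^\top(\theta-v)-\omega\|\theta-v\|_\Sigma^2\le\delta. \tag{7}$$

Define the following functions of the parameter:

$$H=\rho+\mathrm E\,\psi(x)-F(\theta^*),\qquad P=\omega\,\mathrm E\,\psi(x),\qquad R=\mathrm E\,\frac{\delta|x^*|}{\delta+|x|},\qquad V=2H+2P+R.$$

Both $P$ and $R$ are non-negative. Apply Lemma 1(b), and $\omega$ times Lemma 1(c), to each residual in (7). Since $\omega(x_i^*)^2\le\delta|x_i^*|$, the result is

$$V(\theta)\le H(\tilde\theta)+\tfrac32P(\tilde\theta)+\tfrac12R(\tilde\theta)+\delta
\le\tfrac56V(\tilde\theta)-\tfrac23\big(H(\tilde\theta)+\tfrac14P(\tilde\theta)\big)+\delta. \tag{8}$$

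*Conclusion.* Suppose $F(\theta_k)>F(\theta^*)+\epsilon$ for all $k\le K$. Lemma 1(d) with $a=\omega/4$, together with (6), shows that at each $\theta_k$

$$H+\tfrac14P\ge F-F(\theta^*)-\delta\log(1+4/\omega)>\tfrac32\delta.$$

It follows that $V(\theta_K)>3\delta$. It also follows from (8) that $V(\theta_{k+1})\le\frac56V(\theta_k)$. But

$$V(\theta_0)\le2\big(F(\theta_0)-\inf F\big)+\delta+2B\le2\Delta,$$

so $V(\theta_K)\le2\Delta e^{-K/6}\le2\delta$. This is a contradiction. The iteration count is $KT$ and the number of matrices is $K$. ∎

## Supplement for Section 3

**Proof that (3) is valid** The change in $\log\alpha_g$ lies between the least and greatest values of $(\theta^*-\theta_0)^\top f$ over the terms in the expansion of $\alpha_g$. The same holds for $\alpha_g'$. Because addition $g$ is used in $Z$, a term of $\alpha_g$ and a term of $\alpha_g'$ can be completed to terms of $Z$ by one common factor. Their features therefore differ by some $f(y)-f(y')$. ∎

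The following lemma discretizes the two-label Gumbel-max identity.

**Lemma 3** *For $0<\eta\le1$ there are $N=O(\eta^{-1/2}\log(2/\eta))$ points $\xi_k$ and probabilities $\nu_k$ such that, for all real $a$ and $b$,*

$$0\le\log(e^a+e^b)-\sum_k\nu_k\max\{a+\xi_k,\,b-\xi_k\}\le\eta.$$

**Proof of Lemma 3** Let $\Pr(\xi\le s)=1/(1+e^{-2s})$. Both $\mathbb E|s+\xi|$ and $\log(2\cosh s)$ have derivative $\tanh s$, and both equal $s+o(1)$ as $s\to\infty$. They are therefore equal. Taking $s=(a-b)/2$ gives

$$\log(e^a+e^b)=\tfrac12(a+b)+\mathbb E|s+\xi|=\mathbb E\max\{a+\xi,b-\xi\}.$$

Let $C=\log(1/\eta)$. Divide $[-C,C]$ into cells of length at most $\sqrt\eta$, and take the two tails as further cells. Let $\nu_k$ and $\xi_k$ be the probability and conditional mean of cell $k$.

Jensen's inequality shows that the error is non-negative. Only the cell containing $-s$ contributes to it, by at most $\mathbb E[|\xi-\xi_k|\,;\,\text{cell }k]$. For a bounded cell this is at most $\eta/2$, since the density is at most $1/2$. For a tail it is at most $2\mathbb E(\xi-C)_+\le e^{-2C}\le\eta$. ∎

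**Proof of Theorem 2** Apply Lemma 3 with $\eta=\min\{1,\epsilon/(2n^2)\}$.

*The penalized problem.* For each sample, whose index is suppressed, introduce variables $v_{gk}$ and put $v_g=\sum_k\nu_kv_{gk}$. Let $A_g,A_g',A_0$ be the affine functions of $(\theta,v)$ obtained from $\log\alpha_g,\log\alpha_g',\log\alpha_0$ by replacing each $\log z$ with the corresponding $v$. Define

$$s_g=\sum_k\nu_k\big[(A_g+\xi_k-v_{gk})_++(A_g'-\xi_k-v_{gk})_+\big],$$

$$F(\theta,v)=\frac\lambda2\|\theta\|^2+n\eta+\frac1t\sum_j\Big[A_0+\sum_gs_g-\log h_j(y_j)-\theta^\top f_j(y_j)\Big],\qquad\theta\in\Lambda.$$

Since $x_+=(x+|x|)/2$, the absolute values in $F$ have total weight at most $n$. Thus $F/n$ has the form (1), after padding with a zero residual if necessary.

*It bounds $L$ from above.* Lemma 3 gives $v_g+s_g+\eta\ge\log(e^{A_g}+e^{A_g'})$, that is,

$$e^{v_g}\ge e^{-(s_g+\eta)}\big(e^{A_g}+e^{A_g'}\big).$$

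Let $\alpha$ be any of the products and $A$ its affine counterpart. Substitute the last inequality repeatedly into $e^A$. No addition occurs twice in a term, so each term loses a factor of at most $\exp\sum_g(s_g+\eta)$. Hence

$$A\ge\log\alpha-\sum_gs_g-n\eta. \tag{9}$$

Taking $\alpha=\alpha_0$ shows that $F(\theta,v)\ge L(\theta)$ for every $v$.

*The bound is nearly attained.* Define $v(\theta)$ recursively by $v_{gk}=\max\{A_g+\xi_k,A_g'-\xi_k\}$. Then every $s_g$ vanishes. Lemma 3 and induction give $v_g\le\log z_g$. Together with (9), this yields

$$\log\alpha-n\eta\le A\le\log\alpha$$

for every product. In particular, $F(\theta,v(\theta))\le L(\theta)+\epsilon/2$.

*Residuals move by at most $2B$.* At $(\theta,v(\theta))$ the residuals are $-(A_g'-A_g-2\xi_k)_+$ and $-(A_g-A_g'+2\xi_k)_+$. The difference $A_g-A_g'$ is within $n\eta$ of $\log(\alpha_g/\alpha_g')$. Between $(\theta_0,v(\theta_0))$ and $(\theta^*,v(\theta^*))$, each residual therefore changes by at most $B+2n\eta\le2B$.

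Apply Theorem 1 to $F/n$ from $(\theta_0,v(\theta_0))$, with displacement $2B$, error $\epsilon/(2n)$ and $\Delta=(\Gamma+\epsilon/2)/n+4B$. Its output satisfies

$$L(\hat\theta)\le F(\hat\theta,\hat v)\le F(\theta^*,v(\theta^*))+\epsilon/2\le L(\theta^*)+\epsilon,$$

and the iteration count is as stated. ∎

**Cost per iteration** Each sample has at most $nN$ message variables, and these do not interact with those of other samples. Their block of $\Sigma$ is positive definite. Indeed, if $\theta$ and all residuals are held fixed, induction on $g$ shows that every $v_{gk}$ is fixed. The residuals of one sample depend on $\theta$ through at most $2n$ linear forms. Taking Schur complements therefore leaves one $d\times d$ system and gives the costs stated in Section 3.

When $n=1$, substitute Lemma 3 directly into $\log Z_j$. This gives the form (1) with residuals $(A_1-A_1')/2+\xi_k$ and no extra variables.

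## Supplement for Section 4

The Newton phase uses the following result, which is Corollary 12 of [5] with the identity as data matrix.

**Fact** *Let $f$ be convex and $L_1$-smooth, with $|\nabla^3f(x)[u,u,v]|\le M\|v\|\,u^\top\nabla^2f(x)u$ for all $x,u,v$. Suppose the starting point is within distance $R_0$ of a minimizer and has gap at most $\epsilon_0$. Algorithm 4 of [5] reaches gap $\epsilon$ using*

$$O\Big((R_0M)^{2/3}\log\frac{\epsilon_0}\epsilon\ \log^3\frac{L_1R_0^2(1+R_0M)}\epsilon\Big)$$

*linear solves, each with a Hessian plus a multiple of the identity.*

**Proof of Theorem 3** The objective is $\lambda$-strongly convex and $\|\nabla L(0)\|\le2r$. The initial gap is therefore at most $(2r)^2/(2\lambda)=2\kappa$.

If the gap at $\theta$ is at most $\gamma$, the minimizer lies within distance $\sqrt{2\gamma/\lambda}$. By (3), $B=\sqrt{8\kappa\gamma}$ is valid. Since $\gamma\le2\kappa$, we also have $\gamma/2\le nB$. Theorem 2 therefore reduces the gap to $\gamma/2$ in

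$$O\big(n^{1/2}(\kappa/\gamma)^{1/4}\log^{5/2}(4n\kappa/\gamma)\big)$$

iterations. These counts grow geometrically as $\gamma$ is halved, so their sum is at most a constant times the value at $\gamma_*$. Taking $\gamma_*=\epsilon$ proves the second claim. For $\gamma_*=(n^6/\kappa)^{1/7}$, the leading factor is $n^{1/2}(\kappa/\gamma_*)^{1/4}=(n\kappa)^{2/7}$.

Step 3 begins with gap at most $\gamma_*$. The second and third derivatives of $\log Z_j$ are central moments of $f_j$, and $\|f_j-\mathbb Ef_j\|\le2r$. The Fact thus applies with

$$L_1=r^2+\lambda,\qquad M=2r,\qquad R_0=\sqrt{2\gamma_*/\lambda},\qquad\epsilon_0=\max\{2,\gamma_*\}.$$

Here $(R_0M)^{2/3}=2(\kappa\gamma_*)^{1/3}=2(n\kappa)^{2/7}$, and every logarithm is $O(\log(2n\kappa/\epsilon))$. ∎

## Supplement for Section 5

The proof uses a chain of hidden orthogonal directions chosen adversarially, as in [15, 16]. An ordinary chain of logistic terms would reveal all its directions through its second moments. Extra samples are added to prevent this.

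**Proof of Theorem 4** Let $e_1,\dots,e_k,e_1',\dots,e_k'$ be an orthonormal basis, to be chosen below. Write $z_i=e_i^\top\theta$ and $z_i'=e_i'^\top\theta$. For even functions $\phi,\chi$ and a number $M>0$, define

$$U(\theta)=\phi(z_1-M)+\sum_{i<k}\big[\phi(z_i-z_{i+1})+\chi(z_i+z_{i+1})\big]+2\chi(z_k)+4\sum_{i\le k}\chi(z_i').$$

Counting multiplicity, there are $k$ terms of type $\phi$ and $5k+1$ of type $\chi$. Each will consist of two weighted samples. The data part of $L$ is $U/W$, where $W$ is the total weight. Set $\theta^*=M\sum_ie_i$.

*Choosing the basis.* Pad the algorithm to exactly $k-2$ queries and regard its output as point number $k-1$. Fix $e_1$ in advance. When point $\theta_p$ arrives, choose $e_p'$ orthogonal to the vectors already fixed, so that $\theta_p$ lies in the span of $e_1,\dots,e_p,e_1',\dots,e_p'$. Then choose $e_{p+1}$ orthogonal to this span. Complete the basis at the end. The output then has $z_k=0$.

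At stage $p$, call the following terms *hidden*: the bracketed terms with $i\ge p+1$, the term $2\chi(z_k)$, and the terms $4\chi(z_i')$ with $i>p$. All other terms involve only fixed vectors.

The argument of each hidden term is a linear form $a^\top\theta$ that vanishes at $\theta_1,\dots,\theta_p$. In the sum of their outer products, the cross terms of $e_i-e_{i+1}$ and $e_i+e_{i+1}$ cancel. With multiplicity,

$$\sum_{\text{hidden}}aa^\top=2e_{p+1}e_{p+1}^\top+4\Pi_p, \tag{10}$$

where $\Pi_p$ projects onto the orthogonal complement of the fixed vectors. This matrix does not depend on how the basis is completed.

Below, $m(x)=\ell(x)+\ell(-x)$, which satisfies $|x|\le m(x)\le|x|+2\log2$.

*Part (a).* Take

$$\sigma=8k,\qquad M=8k\epsilon,\qquad\phi=m,\qquad\chi(x)=m(\sigma x)/\sigma^2.$$

A hidden term consists of samples $\pm a$ of weight $1$, or of samples $\pm\sigma a$ of weight $\sigma^{-2}$. In either case its first moment is zero and its second moment is $2aa^\top$. All hidden samples belong to the group with zero offset and zero scores. By (10), the oracle's answer is determined by the fixed vectors. Every answer is therefore consistent with the final instance.

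The total weight is $W=2k+2(5k+1)/\sigma^2\le3k$. Since the output has $z_k=0$, the triangle inequality gives $U(\hat\theta)\ge M$. On the other hand,

$$U(\theta^*)\le2kM/\sigma+W\log2=M/4+W\log2.$$

Hence $L(\hat\theta)-L(\theta^*)\ge M/(4k)-\log2=2\epsilon-\log2>\epsilon$. All scores at $\theta^*$ have magnitude at most $2\sigma M=128k^2\epsilon$.

For the absolute loss, $m(x)=2|x|$ and the logarithmic term is absent. The gap is then at least $4\epsilon$ for every $\epsilon>0$.

*Part (b).* Take $D=\log(32k)$, $M=4kD$ and

$$\phi(x)=\ell(x-D)+\ell(-x-D),\qquad\chi=4\ell''(D)\,m.$$

The weight $4\ell''(D)$ is rational and at most $1/(8k)$, so again $W\le3k$. Both functions are even, and $\phi''(0)=\chi''(0)=2\ell''(D)$. At a query, the hidden terms therefore contribute a known value, zero gradient, and $2\ell''(D)$ times the matrix (10) to the Hessian of $U$. Every answer is again consistent with the final instance.

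Since $\phi(x)\ge|x|-D$, we have $U(\hat\theta)\ge M-kD$. Also

$$U(\theta^*)\le2ke^{-D}+\frac{2kM+2(5k+1)\log2}{8k}\le\frac M4+2.$$

The data part of the gap is thus at least $(2kD-2)/(3k)>2$. Features have norm at most $\sqrt2$, and scores at $\theta^*$ have magnitude at most $2M=8kD$. This proves the claim for $\lambda=0$.

For $\lambda=1/\|\theta^*\|^2=1/(16k^3D^2)$, the regularizer does not depend on the basis, so the same adversary applies. The regularizer equals $1/2$ at $\theta^*$ and is non-negative at $\hat\theta$. The gap remains greater than $1$, and $\kappa=2/\lambda=32k^3D^2$. ∎
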